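# Sharp theory linking PCA, STRUCTURE and fineSTRUCTURE for unlinked markers

Claude

*Autonomous unpublished manuscript*

## Introduction

Lawson et al. (2012, Text S4) argue that the PCA matrix, or equally the coancestry matrix, carries nearly all the information in the STRUCTURE likelihood. They also argue that the multinomial likelihood of fineSTRUCTURE reproduces that likelihood when drift is weak. Their derivation uses Normal approximations, excludes rare variants, ignores the information in the sample frequencies, and discards higher-order terms without bounding them. Since errors accumulate over loci, it does not determine when the conclusions hold.

Here we work with the exact likelihood and find the order of the error. All results concern $N$ haploid individuals, $L$ unlinked biallelic loci, a Beta-type prior on ancestral frequencies, and drift satisfying a cumulant bound of size $F$ (A1–A4 below). Admixture, correlated drift, any number of populations, and variants as rare as doubletons are allowed. The governing quantity is
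$$\eta=(NF)^2\sqrt h ,$$
where $h$ is, within a factor of 2, the sum of the reciprocal minor allele counts expected without drift.

**Proposition 1.** If $NF$ is below a constant, the exact law of the data is within $C\eta$, in total variation, of an explicit exponential family with one $N\times N$ sufficient statistic. This statistic is the coancestry matrix under the neutral frequency spectrum, and the PCA matrix under the uniform spectrum.

**Proposition 2.** This rate is optimal. If $L\ge N$, and the prior and ascertainment are symmetric in the two alleles, the worst-case loss from keeping only the matrix has order exactly $\min(1,\eta)$. For neutral data with $F\asymp(NL)^{-1/2}$, the loss therefore vanishes exactly when $L\gg N$ for common variants, and exactly when $L\gg N^2/\log N$ if only singletons are removed.

**Proposition 3.** Under the neutral spectrum, the family in Proposition 1 is a multinomial likelihood with $c=2/(N-1)$, up to a factor free of the data. Its donor probabilities differ from those of Lawson et al.

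**Proposition 4.** This difference matters. Take two equal populations, common neutral variants, and $NLF_{ST}^2$ equal to a small constant. The corrected likelihood gives the exact posterior asymptotically whenever $L\gg N$. Within that range, the original does so if and only if $L\gg N^2$.

The closest rigorous work we know is that of Montanari and Wu (2022). For fixed-rank signals in additive Gaussian noise with $L\gg N$, they identify the limiting mutual information per individual, and under further conditions the estimation error, with those of an $N\times N$ matrix model. Our bounds concern the whole law of discrete data, at finite sample size and for drift of any rank. Patterson et al. (2006), Bryc et al. (2013) and Feldman and Rosset (2026) study the spectrum of genetic PCA. Roudi et al. (2009) and Wohrer (2018) use perturbative expansions to compare pairwise exponential families with other binary models.

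## Notes on notation

We write $\mathbf 1$ for the vector of ones, $H=I-\mathbf 1\mathbf 1^T/N$, $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$, and $y_S=\prod_{i\in S}y_i$. The $L^q$ norm is $\|\cdot\|_q$, and $O_2(r)$ denotes a term of $L^2$ norm at most $Cr$. Constants depend only on the prior $\pi$ unless stated otherwise, and $C$ may change from line to line.

Total variation distance is $\|\mathbb P-\mathbb Q\|$. For two joint laws with a common component $Y$, the triangle inequality through $\mathbb P_Y\,\mathbb Q(\cdot|Y)$ gives
$$\Big|\,E_{\mathbb P}\|\mathbb P(\cdot|Y)-\mathbb Q(\cdot|Y)\|-\|\mathbb P-\mathbb Q\|\,\Big|\le\|\mathbb P_Y-\mathbb Q_Y\|\le\|\mathbb P-\mathbb Q\|.\tag{1}$$

## Definitions and assumptions

Let $N\ge6$. The data $D$ consist of $L$ vectors $x\in\{0,1\}^N$. At a given locus put
$$m=\sum_ix_i,\qquad \hat f=m/N,\qquad \sigma^2=\hat f(1-\hat f),\qquad \mu=N\sigma^2,\qquad y=(x-\hat f\mathbf 1)/\sigma .$$
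The minor allele count lies between $\mu$ and $2\mu$.

**A1. Unlinked loci.** Loci are independent. Each has an ancestral frequency $f$ and individual frequencies $p\in[0,1]^N$. Given these, the $x_i$ are independent Bernoulli$(p_i)$ variables.

**A2. Ancestral spectrum.** The prior density is $\pi(f)=f^{a-1}(1-f)^{b-1}e^{\varphi(f)}$, with $a,b\ge0$ and $\varphi$ Lipschitz on $[0,1]$. It may be improper.

**A3. Drift of size $F$.** A model $\theta$ specifies the law of $p$ given $f$. We require $E[p_i|f]=f$ and $\operatorname{Cov}(p|f)=f(1-f)G$, for a drift matrix $G$ not depending on $f$. For all $r\ge2$ and all indices, repeated or not, the joint cumulants satisfy
$$|\kappa(p_{i_1},\dots,p_{i_r}\mid f)|\le(r-1)!\,f(1-f)F^{r-1}.$$
The set of such models is $\Theta_F$. In particular $|G_{ij}|\le F$.

**A4. Ascertainment.** Locus $l$ is retained with a weight $s_l(m)\ge0$, not identically zero, that vanishes unless $2\le m\le N-2$. Thus $\mu\ge1$. Frequency filters and conditioning on the observed counts are special cases.

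The exact law $\mathbb P_\theta$ of $D$ is the product of the laws
$$\mathbb P_{\theta,l}(x)\ \propto\ s_l(m)\int_0^1E\Big[\prod_ip_i^{x_i}(1-p_i)^{1-x_i}\,\Big|\,f\Big]\pi(f)\,df .$$
Let $\mathbb U=\bigotimes_l\mathbb U_l$ be the law without drift, that is, with $p=f\mathbf 1$. Define
$$\varepsilon=NF,\qquad h=\sum_lE_{\mathbb U_l}[1/\mu],\qquad \eta=\varepsilon^2\sqrt h .$$

## 1: Drift models and the summary matrix

Assumption A3 is a cumulant condition of the kind studied by Saulis and Statulevičius (1991). We first check it for standard models. A Balding–Nichols population with parameter $\vartheta$ has frequency Beta$(\vartheta f,\vartheta(1-f))$, and $F_{ST}=1/(\vartheta+1)$.

### Lemma 1: Standard models satisfy A3

Let each $p_i$ be a fixed convex combination of finitely many population frequencies.

(i) For independent Balding–Nichols populations with parameters at least $\vartheta$, A3 holds with $F=2/\vartheta$. This is the admixture F-model of STRUCTURE (Pritchard et al. 2000; Falush et al. 2003).

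(ii) Suppose the frequencies start at $f$ and follow neutral Wright–Fisher diffusions without mutation, with pairwise coalescence rates $\lambda_k(t)$. Allow migration, splits and admixture pulses. Then A3 holds with $F=2\tau$, where $\tau=\int\max_k\lambda_k\,dt$.

**Proof:** By multilinearity it suffices to treat the population frequencies. Define $c_2=1$ and $c_r=c_{r-1}+\frac14\sum_{j=2}^{r-2}c_jc_{r-j}$. The series $\mathcal C=\sum c_rz^{r-1}$ solves $\mathcal C=z(1+\mathcal C/2)^2$. Hence $2^{r-2}c_r$ is the $(r-1)$th Catalan number, and $c_r\le2^{r-2}$. Let $\bar\kappa_r$ be the largest absolute cumulant of order $r$, divided by $(r-1)!f(1-f)$.

(i) By independence, consider one population. Kummer's equation shows that the logarithmic derivative $u(z)$ of the Beta moment generating function satisfies $zu'+\vartheta(u-f)=zu(1-u)$. Comparing coefficients gives $\bar\kappa_2\le1/\vartheta$ and, for $r\ge3$,
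$$\vartheta\bar\kappa_r\le\bar\kappa_{r-1}+\tfrac14\sum_{j=2}^{r-2}\bar\kappa_j\bar\kappa_{r-j}.$$
Thus $\bar\kappa_r\le c_r\vartheta^{1-r}$.

(ii) With migration generator $\mathcal M$, the cumulant generating function $K(u)$ satisfies
$$\partial_tK=\sum_{k,k'}\mathcal M_{kk'}u_k\partial_{k'}K+\tfrac12\sum_k\lambda_ku_k^2\big(\partial_kK-\partial_k^2K-(\partial_kK)^2\big).$$
Differentiate $r$ times at $u=0$. The migration and $\partial_k^2K$ terms form the generator of $r$ migrating lineages with killing, whose evolution contracts the maximum norm. For $r=2$, the remaining source is $\lambda_kf(1-f)$ on the diagonal. So the covariance is proportional to $f(1-f)$, and $\bar\kappa_2\le\tau$. For $r\ge3$, summing the source over the $\binom r2$ pairs gives
$$\bar\kappa_r\le\frac r2\int\Big(\bar\kappa_{r-1}+\tfrac14\sum_{j=2}^{r-2}\bar\kappa_j\bar\kappa_{r-j}\Big)d\tau .$$
Splits and pulses apply stochastic matrices to the frequencies and do not increase $\bar\kappa_r$. Induction gives $\bar\kappa_r\le c_r\tau^{r-1}$. ∎

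### The summary matrix

Let $E_f$ denote expectation under the density proportional to $\pi(f)f^m(1-f)^{N-m}$. Set $Z_{ii}(x)=0$ and
$$Z_{ij}(x)=E_f\frac{(x_i-f)(x_j-f)}{f(1-f)}\qquad(i\ne j).$$
This equals $E_f[1/f]-1$ if both alleles are 1, $E_f[1/(1-f)]-1$ if both are 0, and $-1$ otherwise. Let $Z$ be the sum of $Z(x)$ over loci. When $\varphi=0$, we have $E_f[1/f]=(N+a+b-1)/(m+a-1)$, which gives two exact identifications.

* **Neutral spectrum** ($a=b=0$). Here $Z_{ij}=(N-1)X_{ij}-L$ for $i\neq j$, where $X$ is the unlinked coancestry matrix. At each locus, row $i$ of $X$ divides one unit equally among the other carriers of the allele of $i$.
* **Uniform spectrum** ($a=b=1$). Here $Z_{ij}=((N+1)M_{ij}+L)/N$ for $i\neq j$, where $M=\sum_lyy^T$ is the PCA matrix of Price et al. (2006). The diagonal of $M$ is determined by its zero row sums.

Finally, define
$$\bar G=HGH,\qquad J=\bar G(I+\bar G)^{-1},\qquad B=G-\bar G+J,$$
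and the probability law
$$\mathbb Q_\theta(D)\ \propto\ \mathbb U(D)\exp\big(\tfrac12\langle B,Z\rangle\big).$$

## 2: Approximating the exact likelihood

Until Proposition 1, we fix $m$ and take $x$ uniform among vectors with $m$ ones. Exchanging allele labels leaves $Z(x)$ unchanged and preserves the form of A2 and A3. We may therefore assume $2\le m\le N/2$. We use the standard binomial bounds
$$\max_j\operatorname{Bin}(k,\hat f)(j)\le\frac C{\sqrt{1+k\sigma^2}},\qquad \operatorname{Bin}(N,\hat f)(m)\ge\frac1{C\sqrt{1+\mu}}.\tag{2}$$

### Lemma 2: Polynomials in the alleles

(i) For $q\ge2$, $\ \|u\cdot y\|_q\le C\sqrt{qN}\,(N^{-1}\sum_i|u_i|^q)^{1/q}$.

(ii) If $A$ is positive semidefinite with all $A_{ii}\le\rho/N$, then $\|y^TAy\|_q\le Cq\rho$ for $q\ge1$.

(iii) Let $n\ge1$ and $|u_S|\le1$, and write
$$\sum_{|S|=n}u_S\prod_{i\in S}(y_i+t/\sqrt N)=\sum_{k=0}^nt^kY_k .$$
Then $\|Y_k\|_2\le C^nN^{n/2}/\sqrt{n!\,k!}$.

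**Proof:** (i) The variable $\sigma u\cdot y$ is a sum of $m$ draws without replacement from the centred entries of $u$. Sampling with replacement can only increase the expectation of a convex function of the sum (Hoeffding 1963, Theorem 4). For independent draws, symmetrisation and the Khintchine and Minkowski inequalities bound the $L^q$ norm by $2\sqrt{qm}$ times that of one draw. Finally, $m/\sigma^2\le2N$.

(ii) Take $\delta\sim N(0,A)$ independent of $x$, and let $\gamma$ be standard Normal. By (i),
$$\|\gamma\|_{2q}\,\|y^TAy\|_q^{1/2}=\|\delta\cdot y\|_{2q}\le Cq\sqrt\rho .$$
Now use $\|\gamma\|_{2q}\ge\sqrt q/C$.

(iii) Consider any $Y=\sum_{|S|=j}w_Sy_S$. Let $\Omega$ be a uniformly random subset of the individuals, and let $Y_\Omega$ keep the terms with $S\subset\Omega$. Then $Y=2^jE_\Omega Y_\Omega$.

By (2), the density of $(x_i)_{i\in\Omega}$ relative to independent Bernoulli$(\hat f)$ variables is
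$$\frac{\operatorname{Bin}(N-|\Omega|,\hat f)(m-\sum_{i\in\Omega}x_i)}{\operatorname{Bin}(N,\hat f)(m)}\le C\sqrt{\frac{N+1}{N-|\Omega|+1}} .$$
The fraction under the root has mean at most 2, and the $y_S$ are orthonormal under the independent law. Hence $\|Y\|_2\le C2^j(\sum w_S^2)^{1/2}$.

Apply this to $Y_k$. It has degree $n-k$ and at most $N^{n-k}/(n-k)!$ coefficients, each bounded by $N^{k/2}/k!$. The inequality $\binom nk\le2^n$ finishes the proof. ∎

Part (iii) is an elementary comparison between fixed-count and independent sampling, in the spirit of Filmus et al. (2018). The next lemma uses Stein's integration-by-parts identity. Put
$$g=\frac{\sqrt N(\hat f-f)}\sigma,\qquad \omega=\frac{\sigma^2}{f(1-f)},\qquad \omega_k=E_f[\omega g^k],$$
and let $\alpha=m+a$ and $\beta=N-m+b$. From now on, $\gamma$ is an independent standard Normal variable.

### Lemma 3: The ancestral frequency

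(i) $E_f[\omega^{-1}]\le C$ and $E_f[\omega(1+g^2)]\le C$. If $m\ge3$, also $E_f[\omega^2(1+g^2)]\le C$.

(ii) For integers $1\le n\le\mu/8$ and $0\le j,k\le n$,
$$E_f[\omega^j|g|^k]\le C^n\sqrt{k!},\qquad |E_f[\omega^jg^k]-E\gamma^k|\le C^n\sqrt{k!/\mu}.$$

Consequently $\omega_0-1$, $\omega_1$ and $\omega_2-1$ are $O(\mu^{-1/2})$ for every $m$.

**Proof:** The law of $f$ has bounded density relative to Beta$(\alpha,\beta)$. This gives $E_f\omega^{-1}\le C$ and, for $1\le j\le2m/3$,
$$E_f\omega^j\le C\Big(\frac{\sigma^2(\alpha+\beta)^2}{(\alpha-j)(\beta-j)}\Big)^j\le C^j.\tag{3}$$
Weighting the Beta law by $\omega^j$ gives Beta$(\alpha-j,\beta-j)$. For the values $j=1,2$ in (i), its mean is $\hat f+O(1/N)$ and its variance is $O(\mu/N^2)$. This proves (i).

The derivative of $f(1-f)$ times the density of $f$ equals the density times $\sqrt\mu\,g+O(1)$. Integration by parts therefore gives
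$$E_fg^{k+1}=kE_f[g^{k-1}/\omega]+O(\mu^{-1/2}E_f|g|^k).$$
Since $|1/\omega-1|\le|g|/\sqrt\mu$,
$$|E_fg^{k+1}-kE_fg^{k-1}|\le C(k+1)\mu^{-1/2}E_f|g|^k.\tag{4}$$
For even $q=k+1\le\mu$, Hölder's inequality now gives $\|g\|_q^2\le q+C\sqrt q\|g\|_q$. Thus $\|g\|_q\le C\sqrt q$. With (3) and Cauchy–Schwarz, this proves the first bound in (ii).

Induction in (4), using $k\sqrt{(k-1)!}\le\sqrt{(k+1)!}$, gives the second bound for $j=0$. For general $j$, use $|\omega^j-1|\le j(1+\omega^j)|g|/\sqrt\mu$ and Cauchy–Schwarz. The last assertion follows from (ii) if $\mu\ge16$, and from (i) otherwise. ∎

### Preliminary to Proposition 1: One locus

Let $v_i=(x_i-f)/(f(1-f))$, and define
$$W(x)=E_fE\Big[\prod_i\big(1+(p_i-f)v_i\big)\,\Big|\,f\Big],\qquad \widetilde W(x)=\frac{\exp\frac12\big(\langle B,Z(x)\rangle+\operatorname{tr}J\big)}{\sqrt{\det(I+\bar G)}} .$$
There is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and every $\theta\in\Theta_F$,
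$$\widetilde W\ge\tfrac12,\qquad \|W-1\|_2\le C\varepsilon,\qquad \|W-\widetilde W\|_2\le C\varepsilon^2/\sqrt\mu .$$

**Proof:**

*Step 1: cumulants above the second.* Expand the product over subsets $S$, and expand each moment of $p-f\mathbf 1$ over partitions of $S$ without singletons. Let $T_{n,k}$ collect the terms with $|S|=n$ and $k$ blocks, where $1\le k\le n/2$. Set $T_{n,k}=0$ for $n>N$.

The sum of $\prod_j(r_j-1)!$ over these partitions, where the $r_j$ are the block sizes, is at most $2^nn!/k!$. By A3,
$$T_{n,k}=E_f\sum_{|S|=n}u_S(f)v_S,\qquad |u_S(f)|\le2^n\frac{n!}{k!}(f(1-f))^kF^{n-k}.$$

Suppose first that $n\le\mu/8$. Since $v_i=(\omega/\sigma)(y_i+g/\sqrt N)$, we can apply Lemma 2(iii) for each $f$ and then Lemma 3(ii). This gives
$$\|T_{n,k}\|_2\le C^n\frac{\sqrt{n!}}{k!}\,\varepsilon^{n-k}\mu^{k-n/2}\le C^n\varepsilon^{n-k}(n/\mu)^{n/2-k}.$$

For larger $n$ we need no cancellation. Sort the sets $S$ by their number $j$ of ones and evaluate the Beta integrals:
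$$E_f\Big[(f(1-f))^k\sum_S|v_S|\Big]\le C(\alpha+\beta)^{n-2k}\sum_j\binom mj\binom{N-m}{n-j}\frac{\Gamma(\alpha+k-j)\Gamma(\beta+k-n+j)}{\Gamma(\alpha)\Gamma(\beta)} .$$
Because $k\ge1$, we have $\binom mj\Gamma(\alpha+k-j)\le\Gamma(\alpha+k)/j!$, and similarly for $\beta$. Also
$$\frac{\Gamma(\alpha+k)}{k!\,\Gamma(\alpha)}\le2^{\alpha+k},\qquad \frac{\Gamma(\beta+k)}{\Gamma(\beta)}\le(CN)^k,\qquad \sum_j\frac1{j!(n-j)!}\le\frac{2^n}{n!}.$$
It follows that $|T_{n,k}|\le2^mC^n\varepsilon^{n-k}$. If $n>\mu/8$, then $2^m\sqrt\mu\le C^n$. Combining the two ranges,
$$\|T_{n,k}\|_2\le C^n\varepsilon^{n-k}/\sqrt\mu\qquad\text{if }k<n/2\text{ or }n>\mu/8.\tag{5}$$
Summing for small $\varepsilon$ yields
$$W=1+\sum_{n\text{ even}}T_{n,n/2}+T_{3,1}+O_2(\varepsilon^3/\sqrt\mu),\qquad T_{3,1}=O_2(\varepsilon^2/\sqrt\mu).\tag{6}$$
The terms $T_{n,n/2}$ depend on the model only through $G$.

*Step 2: summing the pairings.* Let $\delta\sim N(0,G)$ be independent of $x$ and $\gamma$, and put $w=y+\gamma\mathbf 1/\sqrt N$. Integrating first over $\gamma$ and then over $\delta$ gives the Hubbard–Stratonovich identity
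$$E_{\delta,\gamma}\,e^{s\delta\cdot w-s^2|\delta|^2/2}=\det(I+s^2\bar G)^{-1/2}\exp\big(\tfrac12s^2y^T\bar G(I+s^2\bar G)^{-1}y\big).$$
The right side is even, and is analytic for $|s|^2<1/\varepsilon$ because $\operatorname{tr}\bar G\le\varepsilon$. Write it as $\sum V_ns^n$, and let $V$ be its value at $s=1$. Then $V_n=E_{\delta,\gamma}\tilde e_n$, where $\tilde e_n$ is the coefficient of $s^n$ in the integrand.

Let $e_n$ be the $n$th elementary symmetric polynomial in the $\delta_iw_i$. For even $n$, Wick's formula gives
$$T_{n,n/2}=\sum_{|S|=n}E[\delta_S]\,E_f\Big[\omega^{n/2}\prod_{i\in S}(y_i+g/\sqrt N)\Big],\qquad |E\delta_S|\le\sqrt{n!}\,F^{n/2}.$$
Replacing $(\omega,g)$ by $(1,\gamma)$ and using Lemmas 2(iii) and 3(ii), we obtain
$$\|T_{n,n/2}-E_{\delta,\gamma}e_n\|_2\le C^n\varepsilon^{n/2}/\sqrt\mu\qquad(n\le\mu/8).\tag{7}$$

We next compare $e_n$ with $\tilde e_n$. With $t_k=\sum_i(\delta_iw_i)^k$, Newton's identities read
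$$\sum_ne_ns^n=\exp\Big(\sum_{k\ge1}(-1)^{k-1}t_ks^k/k\Big).$$
Thus $\tilde e_n$ results from replacing $t_2$ by $|\delta|^2$ and every later $t_k$ by zero.

Put $q=2n$ and take norms over $(x,\delta,\gamma)$. For all $n\ge2$, Lemma 2(i) and $\|\delta_i\|_q\le\sqrt{qF}$ give
$$\|t_1\|_q\le Cq\sqrt\varepsilon,\qquad \||\delta|^2\|_{q/2}\le q\varepsilon .$$
The identity $y_i^2=1+(1-2\hat f)y_i/\sigma$ gives
$$t_2-|\delta|^2=\Big(\frac{1-2\hat f}\sigma+\frac{2\gamma}{\sqrt N}\Big)\sum_i\delta_i^2y_i+\frac{\gamma^2|\delta|^2}N .$$
Apply Lemma 2(i) to this sum. For $t_k$, use Minkowski's inequality given $x$, together with $\sum_i|y_i|^k\le N\sigma^{2-k}$. When $n\le\mu/8$, the results are
$$\|t_2-|\delta|^2\|_{q/2}\le Cq\varepsilon\sqrt{q/\mu},\qquad \|t_k\|_{q/k}\le q(C\varepsilon)^{k/2}\sqrt{q/\mu}\quad(3\le k\le n).$$

Now apply Hölder's inequality to each monomial in Newton's formula. The bounds sum to at most the coefficient of $s^n$ in $(1-s\sqrt{C\varepsilon})^{-q}$, which is at most $2^{3n}(C\varepsilon)^{n/2}$. Every monomial of $e_n-\tilde e_n$ has an additional factor $\sqrt{q/\mu}$. Hence
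$$\|\tilde e_n\|_2\le C^n\varepsilon^{n/2}\quad(n\ge2),\qquad \|e_n-\tilde e_n\|_2\le C^n\varepsilon^{n/2}/\sqrt\mu\quad(2\le n\le\mu/8).$$

Use (7) for $n\le\mu/8$, and use (5) with $\sqrt\mu\le C^n$ otherwise. For every even $n$ we get $\|T_{n,n/2}-V_n\|_2\le C^n\varepsilon^{n/2}/\sqrt\mu$. Summing over $n\ge4$ in (6),
$$W=V+(T_{2,1}-V_2)+O_2(\varepsilon^2/\sqrt\mu),\qquad V=1+O_2(\varepsilon).\tag{8}$$

*Step 3: absorbing the first-order error.* For symmetric $A$, define
$$\Delta(A)=\langle A,Z(x)\rangle-y^TAy+\operatorname{tr}(HAH).$$
We have $T_{2,1}-V_2=\Delta(G)/2$. Since $HBH=J$, we also have $\widetilde W=Ve^{\Delta(B)/2}$.

Substituting $Z_{ij}(x)=\omega_0y_iy_j+\omega_1(y_i+y_j)/\sqrt N+\omega_2/N$ for $i\ne j$ gives
$$\Delta(A)=(\omega_0-1)(y^TAy-\operatorname{tr}A)+(\omega_2-1)\frac{\mathbf 1^TA\mathbf 1}N-\omega_2\frac{\operatorname{tr}A}N+u\cdot y,$$
where
$$u_i=\frac{2\omega_1((A\mathbf 1)_i-A_{ii})}{\sqrt N}-\frac{\omega_0(1-2\hat f)A_{ii}}\sigma .$$
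Let $A$ be as in Lemma 2(ii). Lemma 3 gives $|u_i|\le C\rho/\sqrt{N\mu}$, and $\sum_i|y_i|=2\sqrt{N\mu}$. With Lemma 2, this shows
$$\|\Delta(A)\|_4\le C\rho/\sqrt\mu,\qquad |\Delta(A)-(\omega_0-1)y^TAy|\le C\rho\ \text{ pointwise}.\tag{9}$$

This applies to $G$ with $\rho=\varepsilon$. It applies to $G-B=\bar G^2(I+\bar G)^{-1}$ with $\rho=4\varepsilon^2$, because $0\preceq G-B\preceq\varepsilon\bar G$. Therefore
$$\log\widetilde W=\tfrac12\omega_0\,y^TJy+O(\varepsilon)$$
pointwise, and $\widetilde W\ge1/2$ for small $\varepsilon$.

Both $|\log V|$ and $|\log\widetilde W|$ are at most $C(\varepsilon+y^TGy)$. The mean value theorem gives
$$|\widetilde W-V-\Delta(B)/2|\le|\Delta(B)|\big(e^{C(\varepsilon+y^TGy)}-1\big).$$
Expanding the exponential and using Lemma 2(ii), the last factor has $L^4$ norm at most $C\varepsilon$. By (9),
$$\widetilde W=V+\Delta(G)/2+O_2(\varepsilon^2/\sqrt\mu).$$
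Together with (8) and (9), this proves both norm bounds. ∎

### Proposition 1: The exact likelihood is close to a matrix exponential family

Assume A1–A4 and $NF\le\varepsilon_0$. For every $L$ and every $\theta\in\Theta_F$,
$$\chi^2(\mathbb P_\theta\,\|\,\mathbb Q_\theta)\le e^{C\eta^2}-1,\qquad \|\mathbb P_\theta-\mathbb Q_\theta\|\le C\eta .$$

**Proof:** At locus $l$, the two laws have densities $W/EW$ and $\widetilde W/E\widetilde W$ relative to $\mathbb U_l$. This uses the fact that the determinant and trace in $\widetilde W$ do not depend on $m$.

Average the preliminary bounds over $m$. Both normalisers are $1+O(\varepsilon)$ and $\widetilde W\ge1/2$, so the $\chi^2$ divergence at this locus is at most
$$CE_{\mathbb U_l}(W-\widetilde W)^2\le C\varepsilon^4E_{\mathbb U_l}[1/\mu].$$
The quantity $1+\chi^2$ multiplies over independent loci, which gives the first claim. The second follows from $\|\mathbb P-\mathbb Q\|\le\min(1,\sqrt{\chi^2})$. ∎

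Following Le Cam (1964), we measure the loss from keeping only $Z$ by the deficiency
$$\operatorname{def}(Z)=\inf_{\mathcal K}\sup_{\theta\in\Theta_F}\|\mathbb P_\theta-\mathcal K\mathbb P^Z_\theta\| .$$
Here $\mathbb P_\theta^Z$ is the law of $Z$, and $\mathcal K$ ranges over randomised rules that generate a dataset from $Z$ without knowing $\theta$.

### Corollary 1: Sufficiency and posteriors

Under the assumptions of Proposition 1, $\operatorname{def}(Z)\le C\eta$. For any prior on $\Theta_F$, the expected total variation distance between the exact posterior and the posterior computed from $\mathbb Q_\theta$ is also at most $C\eta$.

**Proof:** The rule $\mathcal K=\mathbb U(\cdot|Z)$ reproduces every $\mathbb Q_\theta$ exactly. Its error under $\mathbb P_\theta$ is therefore at most $2\|\mathbb P_\theta-\mathbb Q_\theta\|$. For the posteriors, apply (1) to the joint laws of $(\theta,D)$. ∎

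### Discussion of Proposition 1

The function $V$ is a Gaussian likelihood in the PCA matrix, of the kind derived in Proposition 2 of Lawson et al. For $V$, equations (8) and (9) give a per-locus error bound of $C\varepsilon/\sqrt\mu$. Using $Z$ matches the first-order term exactly, even at doubletons, and gains a further factor $\varepsilon$.

The Normal drift model of Nicholson et al. (2002) satisfies the cumulant bound whenever $|G_{ij}|\le F$, although its frequencies can leave $[0,1]$. The proof never uses $p\in[0,1]^N$, so it also covers the resulting, possibly signed, likelihood.

## 3: How much information the matrix loses

### Proposition 2: The rate is optimal

Assume A1–A4 and $L\ge N$, and let $F>0$ be arbitrary.

(a) If $\pi(f)=\pi(1-f)$ and $s_l(m)=s_l(N-m)$ for every $l$, then
$$C^{-1}\min(1,\eta)\le\operatorname{def}(Z)\le C\min(1,\eta).$$

(b) Suppose instead that $N\ge C$ and all retained minor allele counts lie in $[3,N/3]$. Then $\Theta_F$ contains two STRUCTURE admixture models, each with one drifted and one undrifted population, that have the same $G$ and whose laws are at distance at least $C^{-1}\min(1,\eta)$.

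**Proof:** Since $\mu\le N/4$, we have $h\ge4$. The upper bound thus follows from Corollary 1 if $\varepsilon\le\varepsilon_0$, and is trivial otherwise. As $\Theta_F$ increases with $F$, it also suffices to prove the lower bounds for $\varepsilon$ below a small constant.

*The two models.* Fix a set $S_0$ of $\lfloor N/2\rfloor$ individuals. In model $\pm$, put $p_i=f+\xi^\pm$ on $S_0$ and $p_i=f$ elsewhere. Let $\tau(f)$ be the third cumulant of $\xi^+$ minus that of $\xi^-$.

For (a), let $\xi^\pm$ be the average of $n_0=\lceil2/F\rceil$ independent copies of the mean-zero two-point variable
$$\zeta^+\in\{-f/2,\ 1-f\},\qquad \zeta^-\in\{-f,\ (1-f)/2\}.$$
Both $\zeta^\pm$ have variance $f(1-f)/2$, and $\tau(f)=f(1-f)/(4n_0^2)$. For complex $|z|\le1$, we have $|Ee^{z\zeta^\pm}-1|\le f(1-f)/2$. Cauchy's estimate for the logarithm gives $|\kappa_r(\zeta^\pm)|\le r!f(1-f)$. Since $r\le2^{r-1}$, both models belong to $\Theta_F$.

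For (b), put $n_0=1+2/F$. Let $\xi^+$ be the deviation from $f$ of a Balding–Nichols frequency with parameter $4n_0-1$. Let $\xi^-$ be half the deviation for parameter $n_0-1$. Both variances equal $f(1-f)/(4n_0)$, and Lemma 1 applies. The Beta third moment gives
$$\tau(f)=-f(1-f)(1-2f)\,\frac{2n_0-1}{4n_0(4n_0+1)(n_0+1)} .$$

*One locus.* Condition on $m$, again taking $m\le N/2$. The two models share $G$, so (6) gives
$$W^+-W^-=R+O_2(\varepsilon^3/\sqrt\mu),\qquad R=E_f\Big[\tau(f)\sum_{S\subset S_0,\,|S|=3}v_S\Big]=O_2(\varepsilon^2/\sqrt\mu).$$
We claim that
$$E|R-ER|\ge\varepsilon^2/(C\sqrt\mu).\tag{10}$$

For $m\ge3$, $R$ is a cubic in $t=\sum_{i\in S_0}x_i$, with leading coefficient $E_f[\tau(f)/(f(1-f))^3]/6$. This coefficient has absolute value at least $\varepsilon^2/(C\mu^2)$. In (a), the reason is that $E_f\omega^2\ge(E_f\omega^{-1})^{-2}\ge1/C$. In (b), Lemma 3(i) gives, for large $N$,
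$$E_f[(1-2f)\omega^2]\ge\tfrac13E_f\omega^2-C/\sqrt N\ge1/C.$$

It remains to see that, with probability at least $1/C$, $t$ is at distance at least $\sqrt\mu/C$ from all three complex roots of $R-ER$. By (2), each value of the hypergeometric variable $t$ has probability at most $C/\sqrt\mu$. This suffices when $\mu$ exceeds a large constant. For bounded $\mu$, each of $0,\dots,m$ has probability at least $(3e)^{-m}$, and one of $0,1,2,3$ is at distance at least $1/2$ from every root.

For $m=2$, which occurs only in (a),
$$|R(2)-2R(1)+R(0)|=(|S_0|-2)\,E_f\frac{\tau(f)}{f^2(1-f)^3}\ge\varepsilon^2/C .$$
Each of $t=0,1,2$ has probability bounded below, so (10) holds in this case too.

Since $W^\pm=1+O_2(\varepsilon)$,
$$\frac{W^+}{EW^+}-\frac{W^-}{EW^-}=\frac{R-ER}{EW^+}+O_2(\varepsilon^3/\sqrt\mu).$$
For small $\varepsilon$, the two laws given $m$ are therefore at distance at least $\varepsilon^2/(C\sqrt\mu)$.

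*All loci.* Kontorovich (2024, Theorem 1) proves that two product laws on finite sets, with coordinate distances $d_l$, are at distance at least $0.17\min\{1,(\sum d_l^2)^{1/2}\}$. Given all the counts, our laws are thus at distance at least $C^{-1}\min(1,\varepsilon^2\sqrt{h'})$, where $h'=\sum_l1/\mu_l$.

Under $\mathbb P_+$, each single-locus count probability is $1+O(\varepsilon)$ times its value under $\mathbb U$. Hence $Eh'\ge h/2\ge2$, and $\operatorname{Var}h'\le Eh'$. The Paley–Zygmund inequality gives $\mathbb P_+(h'\ge h/4)\ge1/6$. By (1),
$$\|\mathbb P_+-\mathbb P_-\|\ge C^{-1}\min(1,\eta).$$
This proves (b).

In (a), exchanging the allele labels at every locus sends $\mathbb P_+$ to $\mathbb P_-$ and leaves $Z$ unchanged. So $Z$ has the same law under both models, and $\operatorname{def}(Z)\ge\frac12\|\mathbb P_+-\mathbb P_-\|$. ∎

### Corollary 2: The number of loci required

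Let $L\ge N$ and $F=k/\sqrt{NL}$, with $k>0$ fixed. Retain exactly the variants with minor allele count at least $m_0$, where $2\le m_0\le N/4$.

* Under the neutral spectrum, the deficiency of the coancestry matrix tends to zero if and only if $L\gg N^2/(m_0\log(N/m_0))$.
* Under the uniform spectrum, the deficiency of the PCA matrix tends to zero if and only if $L\gg N\log(N/m_0)$.

**Proof:** Without drift, the retained counts have probabilities proportional to $1/\mu$ in the first case, and are uniform in the second. Hence $h\asymp L/(m_0\log(N/m_0))$ and $h\asymp L\log(N/m_0)/N$, respectively. Substitute into $\eta^2=k^4N^2h/L^2$ and apply Proposition 2(a). ∎

### Discussion of Proposition 2

The scale $F\asymp(NL)^{-1/2}$ is that of the PCA detection threshold of Patterson et al. (2006). For common variants at this scale, the condition $L\gg N$ assumed by Lawson et al. is both necessary and sufficient. For general $F$ and common variants, the condition becomes $LN^3F^4\to0$, which weak drift alone does not imply.

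The lower bound in (a) is a worst case over $\Theta_F$, and uses drift that is skewed towards one allele. A smaller parametric family may have smaller deficiency. Part (b) shows that, even within STRUCTURE's own model, no approximation to the law of the data that depends only on $G$ can improve the rate in Proposition 1.

## 4: The fineSTRUCTURE likelihood

### Proposition 3: A multinomial likelihood with the optimal error

Assume A1–A4, the neutral spectrum, and $NF\le\varepsilon_0$. Put
$$c=\frac2{N-1},\qquad P_{ij}=\frac{e^{J_{ij}}}{\sum_{k\ne i}e^{J_{ik}}}\ \ (i\ne j),\qquad \mathcal L_\theta(X)=\prod_{i\ne j}P_{ij}^{X_{ij}/c}.$$
Then $\mathbb Q_\theta$ has density $\mathcal L_\theta(X)/E_{\mathbb U}\mathcal L_\theta$ relative to $\mathbb U$. The bounds of Proposition 1 and Corollary 1 therefore apply to this likelihood.

**Proof:** Each row of $X$ sums to $L$. Hence the symmetric matrix $Z$ has zero row sums, and $\langle B,Z\rangle=\langle HBH,Z\rangle=\langle J,Z\rangle$. Both $\frac12\langle J,Z\rangle$ and $\log\mathcal L_\theta(X)$ equal $c^{-1}\sum_{i\ne j}J_{ij}X_{ij}$, up to terms free of the data. ∎

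Lawson et al. use the same $c$, but take $P_{ij}$ to be the expected copying fraction, which they approximate as proportional to $1+\bar G_{ij}$. We compare the two choices in the simplest case.

Let $N$ be even, and let the assignment $z\in\{\pm1\}^N$ be uniform subject to $z\cdot\mathbf 1=0$. The two populations have independent Balding–Nichols drift with known $F_{ST}=d$, so that $\bar G=(d/2)zz^T$. Under the neutral spectrum, both multinomial likelihoods give posteriors of the form
$$\Pi_t(z|D)\ \propto\ \exp(t\,z^TZz/2).$$
Proposition 3 gives $t_*=d/(2+Nd)$. The original choice gives $\operatorname{artanh}(d/2)$. To allow for different finite-sample conventions, we treat any $t_0=(d/2)(1+O(1/N))$.

### Proposition 4: The error of the uncorrected posterior

In this model, assume the neutral spectrum and retain only variants with minor allele frequency at least a fixed $f_0>0$. Let $N\to\infty$ and $L/N\to\infty$, with $\lambda=NLd^2>0$ fixed. Let $\Pi$ be the exact posterior, and $\Phi$ the standard Normal distribution function.

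(a) For every $\lambda$, $\ E\|\Pi-\Pi_{t_*}\|=O(\lambda\sqrt{N/L})$.

(b) There is $\lambda_0>0$, depending only on $f_0$, such that for $\lambda\le\lambda_0$,
$$E\|\Pi-\Pi_{t_0}\|=2\Phi\Big(\frac{\lambda N}{\sqrt{128L}}\Big)-1+o(1).$$

**Proof:** Constants here may depend on $f_0$. The law of the counts does not depend on $z$, so we condition on them. All estimates below are uniform in the counts. By Lemma 1 we may take $F=2d/(1-d)$, so $\eta\le C\lambda\sqrt{N/L}$. Part (a) follows from Corollary 1.

For (b), put $Y=z\cdot y/\sqrt N$ at each locus. Then $z^TZ(x)z=N\omega_0(Y^2-1)-\omega_2$. Let $\mathbb Q_{t,z}$ be the product law with single-locus densities
$$\Lambda_{t,z}=\frac{e^{tN\omega_0Y^2/2}}{Ee^{tN\omega_0Y^2/2}}$$
relative to $\mathbb U_l$. Its posterior is $\Pi_t$, and $\mathbb Q_{t_*,z}$ is the approximation in Proposition 1. Note that $Nd\to0$.

*The laws given $z$.* The variable $Y$ is uniformly sub-Gaussian by Lemma 2(i), and asymptotically standard Normal by the hypergeometric central limit theorem. The total log normaliser $\Psi(t)$ therefore satisfies $\Psi''(t)=(1+o(1))LN^2/2$, uniformly for real $|t|\le d$. Put
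$$u=|t_0-t_*|\,N\sqrt{L/2}=(1+o(1))\frac{\lambda N}{\sqrt{32L}}+o(1).$$
Along a subsequence with $u\to u_0<\infty$, the log likelihood ratio has moment generating function converging to $e^{u_0^2s(s-1)/2}$ under $\mathbb Q_{t_*,z}$. Its limit is thus $N(-u_0^2/2,u_0^2)$. If $u\to\infty$, the Hellinger affinity is $e^{-(1+o(1))u^2/8}\to0$. In either case,
$$\|\mathbb Q_{t_*,z}-\mathbb Q_{t_0,z}\|=2\Phi(u/2)-1+o(1).\tag{11}$$

*The laws averaged over $z$.* We show that these are close by a second-moment argument, of the kind used for clustering by Banks et al. (2018). Let $\bar\Lambda_t=E_z\prod_l\Lambda_{t,z}(x^l)$, now for complex $|t|\le d$. The single-locus normalisers are $1+o(1)$, so $\bar\Lambda_t$ is analytic in $t$.

At one locus, $E[\Lambda_{t,z}\overline{\Lambda_{t,z'}}]-1$ is a function $k(j)$ of $j=(N-z\cdot z')/4$. It satisfies $k(j)=k(N/2-j)$. It has mean zero over $z'$, because $E_{z'}\Lambda_{t,z'}(x)=1$ by symmetry.

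For $j\le N/2-2$, choose two disjoint transpositions $\tau_1,\tau_2$, each exchanging an individual with $z_i=z_i'=1$ and one with $z_i=z_i'=-1$. Each increases $j$ by one when applied to $z'$. The operator $\nabla=(1-\tau_1)(1-\tau_2)$, acting on functions of $x$, is self-adjoint with $\nabla^2=4\nabla$. Thus
$$k(j)-2k(j+1)+k(j+2)=\tfrac14E\big[\nabla\Lambda_{t,z}\overline{\nabla\Lambda_{t,z'}}\big].$$

Each transposition changes $Y$ by at most $C/\sqrt N$. The second derivative of $\Lambda_{t,z}$ in $Y$ is bounded by $CNd(1+Y^2)e^{CNdY^2}$. Hence $\|\nabla\Lambda_{t,z}\|_2\le Cd$, and the second differences of $k$ are at most $Cd^2$ in modulus.

Symmetry about $N/4$ now gives $|k(j)-k(\lfloor N/4\rfloor)|\le Cd^2((z\cdot z')^2+1)$. Since $k$ has mean zero,
$$|k(j)|\le Cd^2\big((z\cdot z')^2+N\big).$$
Multiplying over loci,
$$\|\bar\Lambda_t\|_2^2\le E_{z,z'}\exp\big(C\lambda((z\cdot z')^2/N+1)\big).$$
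For small $\lambda$ this is bounded, because $z\cdot z'/\sqrt N$ is sub-Gaussian by Lemma 2(i). Cauchy's estimate then gives
$$\|\bar\Lambda_{t_*}-\bar\Lambda_{t_0}\|_2\le C|t_0-t_*|/d\to0 .$$

*Conclusion.* The joint laws of $(z,D)$ at $t_*$ and $t_0$ are at the distance in (11), while their marginals for $D$ are at distance $o(1)$. By (1), the expected distance between $\Pi_{t_*}$ and $\Pi_{t_0}$ under the first law is $2\Phi(u/2)-1+o(1)$. Proposition 1 and part (a) let us replace that law and its posterior by the exact ones, at cost $o(1)$. ∎

### Discussion of Propositions 3 and 4

In the setting of Proposition 4(b), the uncorrected posterior is asymptotically singular to the exact one throughout $N\ll L\ll N^2$. Its log likelihood is too large by a factor of about $1+Nd/2$. This factor tends to one, but the posterior on $N$ assignments is sensitive to relative changes of order $N^{-1/2}$. Replacing $\bar G$ by $\bar G(I+\bar G)^{-1}$ removes the discrepancy.

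We prove this failure only for small $\lambda$, whereas the corrected posterior is accurate for every fixed $\lambda$. The normaliser $E_{\mathbb U}\mathcal L_\theta$ cancels between models that differ by a permutation of individuals, and must otherwise be kept. None of these results covers linked markers.

## References

Banks J, Moore C, Verzelen N, Vershynin R, Xu J (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. arXiv:1607.05222.

Bryc K, Bryc W, Silverstein JW (2013). Separation of the largest eigenvalues in eigenanalysis of genotype data from discrete subpopulations. arXiv:1301.4511.

Falush D, Stephens M, Pritchard JK (2003). Inference of population structure using multilocus genotype data: linked loci and correlated allele frequencies. *Genetics* 164.

Feldman MJ, Rosset S (2026). A high-dimensional theory of PCA in spatial population genetics. arXiv:2612.29368.

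Filmus Y, Kindler G, Mossel E, Wimmer K (2018). Invariance principle on the slice. *ACM Trans. Comput. Theory* 10.

Hoeffding W (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Kontorovich A (2024). On the tensorization of the variational distance. arXiv:2409.10368.

Lawson DJ, Hellenthal G, Myers S, Falush D (2012). Inference of population structure using dense haplotype data. *PLoS Genet.* 8, e1002453.

Le Cam L (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.

Montanari A, Wu Y (2022). Fundamental limits of low-rank matrix estimation with diverging aspect ratios. arXiv:2211.00488.

Nicholson G, et al. (2002). Assessing population differentiation and isolation from single-nucleotide polymorphism data. *J. R. Stat. Soc. B* 64.

Patterson N, Price AL, Reich D (2006). Population structure and eigenanalysis. *PLoS Genet.* 2, e190.

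Price AL, et al. (2006). Principal components analysis corrects for stratification in genome-wide association studies. *Nat. Genet.* 38.

Pritchard JK, Stephens M, Donnelly P (2000). Inference of population structure using multilocus genotype data. *Genetics* 155.

Roudi Y, Nirenberg S, Latham PE (2009). Pairwise maximum entropy models for studying large biological systems: when they can and when they can't work. arXiv:0811.0903.

Saulis L, Statulevičius VA (1991). *Limit Theorems for Large Deviations.* Kluwer.

Wohrer A (2018). Ising distribution as a latent variable model. arXiv:1803.02598.
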